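\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathbf{F}}

\title{Nearest-Neighbor Estimation of R\'enyi Entropy and Mutual Information:
A Short Proof Based on Counting Long Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorems of P\'al, P\'oczos and
Szepesv\'ari on nearest-neighbor estimators of R\'enyi entropy and mutual
information. The proof writes the power-weighted length of the graph as an
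integral of the number of edges longer than $r$ and cuts this integral at a
single radius. One inequality then gives both almost sure consistency, for every
density with bounded support, and a high-probability rate for Lipschitz
densities. The theory of Euclidean functionals is not used. The resulting rate
for the entropy of order $\alpha$ in $\R^d$ is $n^{-\alpha/(d+1)}$, which equals
the original rate for $\alpha \le 1/d$ and is faster otherwise. The result for
mutual information extends to all $d \ge 2$ and all $\alpha \in (0,1)$.
\end{abstract}

\section{Introduction}

We study the estimation of R\'enyi entropy and mutual information of order
$\alpha \in (0,1)$ from $n$ independent observations with an unknown density on
$\R^d$. Such estimates serve, among other things, in image registration,
goodness-of-fit testing and independent subspace analysis; see
\citet{LPS08} and \citet{PPS10} for references. A popular method, which goes
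back to \citet{KL87} in the Shannon case, uses only the distances from each
observation to a few of its nearest neighbors (NN).

\citet{PPS10} proved that the NN estimator of R\'enyi entropy is strongly
consistent whenever the density has bounded support, and they bounded its error
with high probability when the density is Lipschitz. They obtained similar
results for mutual information by applying the estimator to the ranks of the
data. Their theorems require no lower bound on the density, and consistency
requires no upper bound either.

Their proof, however, is long. It constructs a boundary version of the NN graph
and verifies nine axioms, using coverings by cones, space-filling curves and a
study of the points near the faces of a cube. The axioms give access to the limit
theorem of \citet{RY96} and the rate theorem of \citet{KooLee07} for Euclidean
functionals, each of which has a substantial proof of its own. Concentration is
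then derived from an isoperimetric inequality, first around the median and then
around the mean. The other analyses that we know of make further assumptions on
the density, prove a weaker form of convergence, or concern Shannon entropy.

The main contribution of this paper is a direct proof of the entropy theorem. It
studies one quantity, the number $N(r)$ of edges longer than $r$. By the
pigeonhole principle, $N(r) = O(r^{-d})$, and moving one point changes $N(r)$ by
$O(1)$. The mean of $N(r)$ is an integral of a binomial probability. These facts
control the long edges, the fluctuations and the bias, respectively. Apart from
basic real analysis, the only tool is the bounded differences inequality. The
argument also improves the exponent in the rate when $\alpha > 1/d$.

The second contribution is a short proof of the mutual information theorem from
Bernstein's inequality. \citet{PPS10} assumed $d \ge 3$ and $\alpha > 1/2$, and
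asked whether these restrictions can be lifted. Our proof works for all
$d \ge 2$ and $\alpha \in (0,1)$. For $d=1$ the statement is false.

Section~\ref{sec:problem} fixes the problem, and Section~\ref{sec:graphs}
introduces the graph and the count $N(r)$. Sections~\ref{sec:entropy}
and~\ref{sec:information} state the two theorems and check that they contain the
original ones. Section~\ref{sec:related} discusses other approaches and the
sources of our ideas, and Section~\ref{sec:conclusions} lists open problems.
Complete proofs are in the appendix.

\section{The Formal Statement of the Problem}
\label{sec:problem}

Let $f$ be a probability density on $\R^d$ with marginal densities
$f_1,\dots,f_d$. Coordinates are written as superscripts. For $\alpha \in (0,1)$,
the R\'enyi entropy and the R\'enyi mutual information of $f$ are
$$
H_\alpha(f) = \frac{1}{1-\alpha} \log \int f^\alpha(\x) \ud \x \;, \qquad
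I_\alpha(f) = \frac{1}{\alpha-1} \log \int f^\alpha(\x)
\prod_{l=1}^d f_l^{1-\alpha}(x^l) \ud \x \;.
$$
Both are to be estimated from an i.i.d.\ sample $\X_{1:n} = (\X_1,\dots,\X_n)$
with density $f$. Throughout the paper,
$$
p = d(1-\alpha) \in (0,d) \;,
$$
$\|\cdot\|$ is the Euclidean norm, and $v$ is the volume of the unit ball of
$\R^d$.

\section{Generalized Nearest-Neighbor Graphs and Their Long Edges}
\label{sec:graphs}

Fix a finite non-empty set $S$ of positive integers. We always assume
$n > \max S$. Given points $\x_1,\dots,\x_n$, let $R_{i,k}$ be the $k$-th
smallest of the distances $\|\x_i-\x_j\|$, $j \ne i$. The \emph{generalized
nearest-neighbor graph} joins $\x_i$ to its $k$-th nearest neighbor by a directed
edge, for every $i$ and every $k \in S$. Its power-weighted length is
$$
L_p(\x_{1:n}) = \sum_{k \in S} \sum_{i=1}^n R_{i,k}^p \;.
$$
Let $N_k(r) = |\{i : R_{i,k} > r\}|$, so that $N(r) = \sum_{k \in S} N_k(r)$
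counts the edges longer than $r$. Writing $\mathrm{d}(r^p)$ for
$p r^{p-1} \ud r$, we have
\begin{equation}
\label{eq:layers}
L_p(\x_{1:n}) = \int_0^\infty N(r) \ud (r^p) \;.
\end{equation}

The estimators are normalized by the constant
\begin{equation}
\label{eq:gamma}
\gamma = \sum_{k \in S} \gamma_k \;, \qquad
\gamma_k = v^{-p/d} \, \frac{\Gamma(k+p/d)}{\Gamma(k)} \;.
\end{equation}
\citet{PPS10} define $\gamma$ as the almost sure limit of
$L_p(\X_{1:n})/n^\alpha$ for uniform samples from $[0,1]^d$. The uniform case of
Theorem~\ref{thm:entropy} shows that this limit exists and equals
\eqref{eq:gamma}, so our estimators are the same as theirs. The formula itself is
known \citep{Wade07,LPS08,PY11}.

\section{The Estimator of R\'enyi Entropy}
\label{sec:entropy}

The entropy estimator is
$$
\widehat H_\alpha(\X_{1:n})
= \frac{1}{1-\alpha} \log \frac{L_p(\X_{1:n})}{\gamma n^\alpha} \;.
$$
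Its convergence is described by the next theorem, which is proved in
Appendices~\ref{app:counting} and~\ref{app:entropy}.

\begin{theorem}[Consistency and Rate for $\widehat H_\alpha$]
\label{thm:entropy}
Let $d \ge 1$ and $\alpha \in (0,1)$, and let $f$ be a density that vanishes
outside a cube $Q$. Then
$$
\lim_{n \to \infty} \widehat H_\alpha(\X_{1:n}) = H_\alpha(f) \qquad \text{a.s.}
$$
If $f$ is also Lipschitz on $Q$, there are $c,C>0$, depending only on
$d,\alpha,S,f$, such that for every $\delta \in (0,1)$, with probability at least
$1-\delta$,
$$
\bigl| \widehat H_\alpha(\X_{1:n}) - H_\alpha(f) \bigr| \le C \Delta \;,
\qquad \text{where} \quad
\Delta = n^{-\frac{\alpha}{d+1}}
+ \left( \frac{\log(2/\delta)}{n} \right)^{\alpha/2} ,
$$
provided that $\Delta \le c$.
\end{theorem}

The Lipschitz hypothesis covers densities that are Lipschitz on all of $\R^d$,
and it also allows a jump at the boundary of $Q$. In our notation, the bound in
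Theorem~2 of \citet{PPS10} is
\begin{equation}
\label{eq:old-entropy}
O\left( n^{-\kappa} (\log(1/\delta))^{\alpha/2} \right) , \qquad
\kappa = \frac{\alpha}{\max\{2d-p,\ d+1\}} \;.
\end{equation}
In comparing bounds we may take $\delta \le 1/2$. Since
$\kappa \le \alpha/(d+1) \le \alpha/2$, Theorem~\ref{thm:entropy} implies
\eqref{eq:old-entropy}, and its exponent is strictly better when $p<d-1$.

The condition $\Delta \le c$ asks only that $n$ exceed a constant multiple of
$\log(2/\delta)$. A condition of this kind is implicit in the original proof,
whose last step linearizes the logarithm, and it cannot be
omitted.\footnote{For the uniform density on $[0,1]^d$, the whole sample falls in
$[0,t]^d$ with probability $t^{dn}$, and then
$\widehat H_\alpha \le d \log t + O(\log n)$. Hence, for fixed $n$ and
$\delta \to 0$, every valid error bound grows at least linearly in
$\log(1/\delta)$.}

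\section{Copulas and the Estimator of Mutual Information}
\label{sec:information}

Now let $f$ be any density on $\R^d$. Let $F_1,\dots,F_d$ be its marginal
distribution functions and put $\F(\x) = (F_1(x^1),\dots,F_d(x^d))$. The points
$\Z_i = \F(\X_i)$ are i.i.d.\ in $[0,1]^d$ with uniform marginals. Their law, the
\emph{copula} of $f$, has a density $g$, and
\begin{equation}
\label{eq:copula}
I_\alpha(f) = -H_\alpha(g) \;.
\end{equation}
(The proof of this standard identity is recalled in
Appendix~\ref{app:information}.) Since $\F$ is unknown, the estimator uses the
normalized ranks in place of the $\Z_i$:
$$
\widehat Z_i^l = \frac1n \bigl| \{ j : X_j^l \le X_i^l \} \bigr| \;, \qquad
\widehat I_\alpha(\X_{1:n}) = -\widehat H_\alpha(\widehat \Z_{1:n}) \;.
$$

\begin{theorem}[Consistency and Rate for $\widehat I_\alpha$]
\label{thm:information}
Let $d \ge 2$ and $\alpha \in (0,1)$, and let $f$ be any density on $\R^d$. Then
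$$
\lim_{n \to \infty} \widehat I_\alpha(\X_{1:n}) = I_\alpha(f) \qquad \text{a.s.}
$$
If $g$ is Lipschitz on $[0,1]^d$, there are $c,C>0$, depending only on
$d,\alpha,S,g$, such that for every $\delta \in (0,1)$, with probability at least
$1-\delta$,
$$
\bigl| \widehat I_\alpha(\X_{1:n}) - I_\alpha(f) \bigr| \le C \Delta' \;,
\qquad \text{where} \quad
\Delta' = \Delta
+ \left( \frac{\log(n/\delta)}{n^{1-1/d}} \right)^{\min\{p,1/2\}} ,
$$
provided that $\Delta' \le c$.
\end{theorem}

Theorem~3 of \citet{PPS10} assumes $d \ge 3$ and $\alpha>1/2$, and its bound is
\begin{equation}
\label{eq:old-information}
O\left( \max\bigl\{ n^{-\kappa},\ n^{p/d-\min\{p,1\}/2} \bigr\}
(\log(1/\delta))^{1/2} \right) .
\end{equation}
This follows from Theorem~\ref{thm:information}, because
$$
(1-1/d)\min\{p,1/2\} \;\ge\; \min\{p,1/2\} - p/d \;\ge\; \min\{p,1\}/2 - p/d \;.
$$
The first inequality is strict for $p>1/2$ and the second for $p<1$, so the
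factor $\log n$ is absorbed.\footnote{The condition $\Delta' \le c$ loses nothing
here. Distances between the $\widehat\Z_i$ lie in $[1/n,\sqrt d\,]$, so the error
is almost surely $O(\log n)$. For $d \ge 3$ and large $n$, the inequality
$\Delta'>c$ forces $\log(1/\delta) = \Omega(n^{2/3})$, and then the expression in
\eqref{eq:old-information} is $\Omega(n^{1/12})$.}

The theorem does not extend to $d=1$. In that case $I_\alpha(f)=0$, while for
$S=\{1\}$ every edge has length $1/n$. Thus
$\widehat I_\alpha = (\log\gamma)/(1-\alpha)$ for all $n$, with
$\gamma = 2^{-p}\,\Gamma(1+p) < 1$.

\section{Further Related Works}
\label{sec:related}

The closest alternative to the proof of \citet{PPS10} is that of \citet{PY11},
which rests on general laws of large numbers for stabilizing functionals. It
gives $L^1$ convergence of $L_p/n^\alpha$ under a moment condition, and almost
sure convergence for densities bounded away from zero and infinity on a finite
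union of convex bodies. It does not give rates. \citet{SP16} bound the bias and
variance under a positivity and integrability condition on the density, and
\citet{Ryu18} treat truncated estimators under a condition that also limits the
regions of low density. With these extra assumptions they obtain faster rates
than ours.

For Shannon entropy, \citet{DG21} prove strong consistency for bounded support,
and \citet{JGH18} prove a nearly minimax rate for H\"older densities on a torus
with no lower bound. Both papers compare $f$ with its averages over balls, and
both handle low density by maximal inequalities. We use the same averages, and
our cutoff for Lipschitz densities is essentially the radius $n^{-1/(d+1)}$ of
\citet{JGH18}. In our proof, low density is handled by the one-line
inequality~\eqref{eq:swap}.

Several other ingredients are borrowed. Bounding a sum of powers of edge lengths
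by integrating a packing bound on the long edges is classical; see
\citet{Steele88} for spanning trees and \citet{KP95} for a related argument with
nearest neighbors. The reduction of NN distances to uniform order statistics is
standard \citep{BD15}. What we add is that the count $N(r)$, with a single
cutoff, also delivers the limit, the bias and the concentration.

The plan of the mutual information proof, which compares the ranks with the true
copula sample through order statistics of distances, is that of \citet{PPS10}.
They bound the displacement of each point by about $n^{-1/2}$, and this is small
compared with the typical edge length $n^{-1/d}$ only if $d \ge 3$. The same
obstacle at $d=2$ appears in the work of \citet{TH24} on a rank-based correlation
coefficient. We use instead the familiar fact that the empirical process
oscillates little over short intervals \citep{Stute82}, in the square-root form
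of binomial tail bounds that goes back to \citet{Okamoto59}.

\section{Conclusions and Open Problems}
\label{sec:conclusions}

Counting the edges longer than $r$ is enough to prove strong consistency and
rates for the NN estimator of R\'enyi entropy, and one binomial tail bound
transfers these results to mutual information.

Two questions are left open. First, our constants deteriorate as $\alpha \to 1$,
and it would be useful to have an equally short argument that is uniform up to
the Shannon case. Second, we do not know whether the extra term in $\Delta'$ is
needed. It comes from a worst-case comparison of edge lengths, which ignores
cancellation and appears wasteful for small $p$.

\appendix

\section{Counting Long Edges}
\label{app:counting}

In this section $k \in S$ is fixed and $f$ vanishes outside $[0,1]^d$, so that
$0 < \int f^\alpha \le 1$ by Jensen's inequality. In all lemmas and propositions,
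constants in $O(\cdot)$ depend only on $d,\alpha,S$. The first lemma contains all
the geometry that we need.

\begin{lemma}[Packing]
\label{lem:packing}
For any points $\x_1,\dots,\x_n \in [0,1]^d$ and any $r>0$, we have
$N_k(r) = O(r^{-d})$, and moving one point changes $N_k(r)$ by $O(1)$.
\end{lemma}

\begin{proof}
Call $\x_i$ \emph{isolated} if $R_{i,k}>r$. If a set of diameter at most $r$
contains more than $k$ of the points, none of them is isolated. Cutting into
subcubes, we see that a cube of side $s$ contains at most
$k \lceil s\sqrt d/r \rceil^d$ isolated points. Taking $s=1$ gives the first
claim for $r \le \sqrt d$, and $N_k(r)=0$ for larger $r$.

Now move $\x_j$ to $\y$. Any other point that ceases to be isolated lies within
distance $r$ of $\y$. Taking $s=2r$ shows that $N_k(r)$ decreases by at most
$1 + k\lceil 2\sqrt d \rceil^d$. The reverse move gives the same bound on the
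increase.
\end{proof}

We turn to the mean of $N_k(r)$ for the sample $\X_{1:n}$. Let $U$ be the $k$-th
smallest of $n-1$ independent uniform variables on $[0,1]$, so that
$U \sim \mathrm{Beta}(k,n-k)$. For $q \ge 0$ and $r>0$ put
$$
G(q) = \Pr[U>q] \;, \qquad
M_k(r) = n \int f(\x) \, G\bigl(v r^d f(\x)\bigr) \ud \x \;.
$$
We compare $\Exp N_k(r)$ with $M_k(r)$ in terms of the modulus of continuity
$$
\omega(r) = \sup_{\|\y\| \le r} \int_{\R^d} |f(\x+\y)-f(\x)| \ud \x \;.
$$

\begin{lemma}[Expected Count]
\label{lem:mean}
For every $r>0$,
$$
M_k(r) = O(r^{-d}) \qquad \text{and} \qquad
|\Exp N_k(r) - M_k(r)| \le (k+1) \, n \, \omega(r) \;.
$$
Furthermore,
$\int_0^\infty M_k(r) \ud (r^p) = (1+O(1/n)) \, \gamma_k n^\alpha \int f^\alpha$.
\end{lemma}

\begin{proof}
Let $\phi(q) = qG(q)$ and $t = vr^d$. By Markov's inequality,
$\phi \le \Exp U = k/n$. Therefore
$M_k(r) = (n/t) \int_{[0,1]^d} \phi(tf) \le k/t$, which is the first claim.

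Let $\bar f(\x)$ be the average of $f$ over the ball of radius $r$ around $\x$.
This ball has probability $t \bar f(\x)$, and $\int |\bar f-f| \le \omega(r)$ by
Fubini's theorem. Given $\X_i=\x$, we have $R_{i,k}>r$ exactly when fewer than
$k$ of the other $n-1$ points fall in the ball. Hence
$\Exp N_k(r) = n \int f \, G(t \bar f)$. For $0<q<1$, the formula for the beta
density gives
$$
\phi'(q) = G(q) - k \binom{n-1}{k} q^k (1-q)^{n-1-k} \in [-k,1] \;,
$$
since the subtracted term is $k$ times a binomial probability. As $\phi$ is
continuous and vanishes for $q \ge 1$, it is $k$-Lipschitz on $[0,\infty)$. So
for all $a,b \ge 0$,
\begin{equation}
\label{eq:swap}
|aG(tb) - aG(ta)| \le |a-b| \, G(tb) + \frac{|\phi(tb)-\phi(ta)|}{t}
\le (k+1)|a-b| \;.
\end{equation}
Take $a=f(\x)$ and $b=\bar f(\x)$, and integrate to get the second claim.

Finally, $\int_0^\infty G(var^d) \ud (r^p) = \Exp[(U/(va))^{p/d}]$ for $a>0$. By
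Fubini's theorem,
$$
\int_0^\infty M_k(r) \ud (r^p)
= n v^{-p/d} \Exp[U^{p/d}] \int f^\alpha
= \gamma_k \, \frac{n\,\Gamma(n)}{\Gamma(n+p/d)} \int f^\alpha \;,
$$
and the last fraction is $(1+O(1/n))\,n^\alpha$ by Stirling's formula.
\end{proof}

\section{Concentration and the Estimator of Entropy}
\label{app:entropy}

We use the bounded differences inequality \citep{McD89}: if $Y$ is a function of
$n$ independent random variables, and changing any one of them changes $Y$ by at
most $b$, then $\Pr[\,|Y-\Exp Y| > bn\epsilon\,] \le 2e^{-2n\epsilon^2}$ for all
$\epsilon>0$. Both parts of Theorem~\ref{thm:entropy} come from the following
estimate.

\begin{proposition}[Error Bound]
\label{prop:error}
Let $f$ be any density vanishing outside $[0,1]^d$, let $\epsilon \ge 1/n$, and
put $\rho = (n\epsilon)^{-1/d}$. With probability at least
$1-2e^{-2n\epsilon^2}$,
$$
\left| \frac{L_p(\X_{1:n})}{n^\alpha} - \gamma \int f^\alpha \right|
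\le O(\epsilon^\alpha) \left( 1 + \frac{\omega(\rho)}{\epsilon} \right) .
$$
\end{proposition}

\begin{proof}
Let $M = \sum_{k \in S} M_k$. By \eqref{eq:layers}, with all integrals taken
against $\mathrm{d}(r^p)$,
$$
L_p(\X_{1:n}) - \int_0^\infty M
= \int_\rho^\infty (N-M) + \int_0^\rho (\Exp N-M) + \int_0^\rho (N-\Exp N) \;.
$$
The first term on the right is $O(\rho^{p-d})$, since $N$ and $M$ are $O(r^{-d})$
and $p<d$. The second is $O(\rho^p n\,\omega(\rho))$ by Lemma~\ref{lem:mean}. By
Lemma~\ref{lem:packing}, moving one point changes $Y = \int_0^\rho N$ by
$O(\rho^p)$. So the third term, $Y - \Exp Y$, is $O(\rho^p n\epsilon)$ with the
stated probability.

Now note that $\rho^{p-d} = \rho^p n\epsilon = (n\epsilon)^\alpha$, and divide by
$n^\alpha$. By Lemma~\ref{lem:mean}, $n^{-\alpha}\int_0^\infty M$ differs from
$\gamma \int f^\alpha$ by $O(1/n)$, and $1/n \le \epsilon^\alpha$.
\end{proof}

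\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
A similarity of ratio $s$ adds $d \log s$ to both $\widehat H_\alpha$ and
$H_\alpha$, so we may assume $Q=[0,1]^d$. Put $A_n = L_p(\X_{1:n})/n^\alpha$ and
$A = \gamma \int f^\alpha > 0$. Then
\begin{equation}
\label{eq:log}
\widehat H_\alpha(\X_{1:n}) - H_\alpha(f) = \frac{1}{1-\alpha}\log\frac{A_n}{A} \;.
\end{equation}

Fix $\epsilon>0$. Translation is continuous in $L^1(\R^d)$, so
$\omega(\rho) \to 0$ as $n \to \infty$. Proposition~\ref{prop:error} and the
Borel--Cantelli lemma give $\limsup_n |A_n-A| = O(\epsilon^\alpha)$ almost
surely. Letting $\epsilon \to 0$ along a sequence proves consistency.

Suppose that $f$ is $\Lambda$-Lipschitz on $Q$. The symmetric difference of $Q$
and $Q-\y$ has volume at most $2\sqrt d\,\|\y\|$, so
$\omega(\rho) \le (\Lambda + 2\sqrt d \sup f)\rho$. Take
$$
\epsilon = n^{-1/(d+1)} + \sqrt{\log(2/\delta)/n} \;.
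$$
Then $\rho \le \epsilon$, $\epsilon^\alpha \le \Delta$ and
$2e^{-2n\epsilon^2} \le \delta/2$. By Proposition~\ref{prop:error},
\begin{equation}
\label{eq:rate}
|A_n-A| = O(\Delta) \qquad \text{with probability at least } 1-\delta/2 \;,
\end{equation}
where the constant now depends also on $f$. If $\Delta \le c$ with $c$ small
enough, then $A_n \ge A/2$ on this event, and \eqref{eq:log} is $O(\Delta)$.
\end{proof}

\section{Ranks and the Estimator of Mutual Information}
\label{app:information}

We first recall why \eqref{eq:copula} holds. Let $\nu$ be the product of the
marginal laws of $\X_1$. Since $\prod_l f_l(X_1^l)>0$ almost surely, $\X_1$ has
density $u = f/\prod_l f_l$ with respect to $\nu$, and the integral in the
definition of $I_\alpha(f)$ is $\int u^\alpha \ud \nu$. The map $\F$ carries
$\nu$ to the uniform law on $[0,1]^d$, and the coordinatewise quantile map $\F^-$
satisfies $\F^-(\F(\x))=\x$ for $\nu$-almost all $\x$. Hence $\Z_1$ has density
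$g = u \circ \F^-$, and $\int g^\alpha = \int u^\alpha \ud \nu$.

It remains to compare $\widehat\Z_{1:n}$ with $\Z_{1:n}$. We use Bernstein's
inequality \citep[see, e.g.,][Chapter~2]{BLM13} in the following form: a binomial
variable $B$ with mean $m$ satisfies
$\Pr[\,|B-m| > \sqrt{2mt}+t\,] \le 2e^{-t}$ for all $t>0$.

\begin{lemma}[Distances Between Ranks]
\label{lem:ranks}
Let $\delta \in (0,1)$. With probability at least $1-\delta/2$, for all
$i \ne j$,
$$
\Bigl| \|\widehat\Z_i-\widehat\Z_j\|^{1/2} - \|\Z_i-\Z_j\|^{1/2} \Bigr|
= O\Bigl( \sqrt{\log(n/\delta)/n} \Bigr) \;.
$$
\end{lemma}

\begin{proof}
Let $t = \log(2dn^2/\delta) \ge 1$ and $h=t/n$. Fix $i \ne j$ and a coordinate
$l$, and put $q = |Z_i^l-Z_j^l|$ and
$\widehat q = |\widehat Z_i^l-\widehat Z_j^l|$. The variables $Z_1^l,\dots,Z_n^l$
are independent and uniform, and almost surely they are distinct and ordered like
$X_1^l,\dots,X_n^l$. So $n\widehat q = 1+B$, where $B$ counts those lying
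strictly between $Z_i^l$ and $Z_j^l$. Given these two values, $B$ is binomial
with mean $m=(n-2)q$, and $|1+m-nq| \le 1 \le t$. Therefore
$$
|\widehat q-q| \le \sqrt{2qh}+2h
$$
with probability at least $1-2e^{-t}$. By the union bound, this holds for all
$d\binom n2$ choices of $l$ and $\{i,j\}$ with probability at least $1-\delta/2$.

On this event, let $D=\|\Z_i-\Z_j\|$ and
$\widehat D=\|\widehat\Z_i-\widehat\Z_j\|$. Since $q \le D$ in every coordinate,
the triangle inequality gives $|\widehat D-D| \le 4\sqrt{dh\max\{D,h\}}$. Thus
$$
\bigl| \widehat D^{1/2}-D^{1/2} \bigr|
\le \min\bigl\{ |\widehat D-D|^{1/2},\ |\widehat D-D|/D^{1/2} \bigr\}
\le 4\sqrt{dh} \;,
$$
where we use the first entry of the minimum if $D \le h$ and the second
otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:information}]
Let $a_{i,k} = (n^{1/d}R_{i,k})^{1/2}$, computed from $\Z_{1:n}$, and put
$$
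A_n = \frac{L_p(\Z_{1:n})}{n^\alpha}
= \frac1n \sum_{k \in S}\sum_{i=1}^n a_{i,k}^{2p} \;, \qquad
A = \gamma \int g^\alpha > 0 \;.
$$
Define $\widehat a_{i,k}$ and $\widehat A_n$ in the same way from
$\widehat\Z_{1:n}$. By \eqref{eq:copula},
$\widehat I_\alpha(\X_{1:n}) - I_\alpha(f) = \log(A/\widehat A_n)/(1-\alpha)$.

If two lists differ entrywise by at most $\eta$, then so do their $k$-th smallest
entries, because entries at most $a$ in either list correspond to entries at most
$a+\eta$ in the other. On the event of Lemma~\ref{lem:ranks} we therefore have
$$
\theta := \max_{i,k} |\widehat a_{i,k}-a_{i,k}|
= O\Bigl( \sqrt{\log(n/\delta)/n^{1-1/d}} \Bigr) \;.
$$
Let $s=\max\{1,2p\}$. Minkowski's inequality if $2p \ge 1$, and subadditivity of
$x \mapsto x^{2p}$ if $2p<1$, give
\begin{equation}
\label{eq:perturbation}
\bigl| \widehat A_n^{1/s}-A_n^{1/s} \bigr| \le \bigl(|S|\,\theta^{2p}\bigr)^{1/s}
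= O\left( \left( \frac{\log(n/\delta)}{n^{1-1/d}} \right)^{\min\{p,1/2\}} \right) .
\end{equation}

Take $\delta=n^{-2}$. Since $d \ge 2$, the right side of \eqref{eq:perturbation}
tends to zero, and by the Borel--Cantelli lemma so does the left side, almost
surely. Theorem~\ref{thm:entropy}, applied to $g$, gives $A_n \to A$ almost
surely. Hence $\widehat A_n \to A$ almost surely, which proves consistency.

If $g$ is Lipschitz, then for any $\delta \in (0,1)$ the bounds \eqref{eq:rate}
and \eqref{eq:perturbation} hold together with probability at least $1-\delta$.
If $\Delta' \le c$ with $c$ small enough, they give
$|\widehat A_n^{1/s}-A^{1/s}| = O(\Delta')$ and
$\widehat A_n^{1/s} \ge A^{1/s}/2$. Taking logarithms completes the proof.
\end{proof}

\end{document}
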